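\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\su}{\mathsf u}
\newcommand{\sm}{\mathsf m}
\newcommand{\sg}{\mathsf g}
\newcommand{\pf}{\textit{Proof}. }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Undecidability of Convergence, Recovery and Minimal Cash Injection in Dynamic Financial Networks above Integration One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a shock, one would like to know whether a financial network will settle, whether it will recover, and how much cash a recovery requires. We study these questions for the discrete-time model with cross-holdings and failure costs, with rational data, when less than a fraction $c$ of each organization is held inside the network. The model is monotone, and on every orthant it is a contraction with the same linear part. First, we prove that for every $c>1/2$ it can simulate any counter machine. Second, we deduce that for $c>1/2$ convergence and the existence of periodic solutions are undecidable. Moreover, for one fixed network, the region of attraction of the healthy equilibrium is undecidable, and no algorithm computes to a prescribed accuracy the least cash injection that leads to recovery. Finally, we show that the constant is sharp: for $c\le 1/2$ every trajectory converges and this injection is computable to any accuracy. The simulation tolerates small changes of the initial state, but relies on exact network data.
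\end{abstract}

\begin{IEEEkeywords}
Systemic risk; Financial network; Monotone systems; Region of attraction; Undecidability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} organizations own parts of one another, the cost of one failure is passed on to its shareholders, who may fail in turn. A failed organization can also be lifted back by the value of its holdings. An authority that observes such a system has three questions. Will the set of failed organizations stop changing? Will they all become healthy? If not, what is the least amount of cash that makes this happen?

Stella, Bauso, Blanchini and Colaneri \cite{SBBC} study a dynamical model in which these questions are precise. They describe the part of each region of attraction that never leaves its orthant. They rule out period $2$, exhibit a solution of period $8$, and show that a trajectory that keeps a positive distance from the failure thresholds approaches an equilibrium or a periodic solution. They also compute an injection that moves the state into the maximal invariant subset of the healthy orthant. This leaves open which networks are convergent, what the full region of attraction is, and what the remaining trajectories can do.

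In this paper, we show that the first two problems have no algorithmic solution, and that the remaining trajectories can carry out any computation. This happens as soon as the fraction of an organization held inside the network, called \emph{integration} in \cite{EGJ}, is allowed to exceed one half.

\textit{Related Works}. Network models of contagion go back to Eisenberg and Noe \cite{EN}, and the static version of our model is due to Elliott, Golub and Jackson \cite{EGJ}. In static models, bounding the number of failures and finding optimal bailouts are NP-hard \cite{HK,JP,EW}. With fixed failure costs, however, the equilibria can be listed by trying every set of failed organizations. The closest dynamic result is by Papp and Wattenhofer \cite{PW}, who simulate a Turing machine with a \emph{finite} tape by sequential defaults. Their networks contain credit default swaps, which are short positions. Ours have only long positions and unbounded memory.

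General piecewise affine maps simulate Turing machines \cite{Moore,KCG}, and their global stability is undecidable \cite{BBKPT}. This was recently extended to model predictive control \cite{Lof}. Noncomputable regions of attraction are known for analytic systems \cite{GZ}. These constructions rely on expansion, on an unbounded state, or on a linear part that varies with the state. None of these is available here. For more restricted maps, the known results mostly point to simple behavior. Piecewise contractions can have Cantor attractors \cite{CGMU}, but in the affine case, for almost every position of the switching hyperplanes, the orbits that avoid them are asymptotically periodic \cite{GP}. For Bellman operators, which are monotone, reachability is decidable in several cases \cite{VW}. We are not aware of an earlier undecidability result for piecewise affine contractions with a single linear part.

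We borrow several ideas. Counters have been stored in clocks with two rates \cite{Alur}, in the timing of spikes \cite{Maass}, and in floating-point exponents \cite{LOPS}. The realization of automata by threshold cells is classical \cite{Minsky}, and so is the embedding of a system in a monotone one of twice the dimension; see, e.g., \cite{ESS}. The difficulties specific to this model are that a failure is felt by others only through the contracting matrix, that this matrix must have gain close to $1/2$, and that a statement on convergence must cover every initial state.

\textit{Contribution}. Our results, all for rational data, are of three kinds. First, for any integration bound $c>1/2$, we build from each counter machine a network whose long-run behavior matches that of the machine (Theorem~\ref{th:sim}). Second, we derive for $c>1/2$ the undecidability of the region of attraction, of convergence, and of the existence of periodic solutions. We also obtain a network that has no nonconstant periodic solution and is not convergent (Theorems~\ref{th:region} and~\ref{th:per}). Third, we prove that the least injection leading to recovery is computable to any accuracy if and only if $c\le 1/2$ (Theorem~\ref{th:cash}).

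Section~\ref{sec:model} states the model, and Section~\ref{sec:prel} collects elementary facts. Section~\ref{sec:sim} contains the simulation. Section~\ref{sec:per} treats regions of attraction and periodic solutions, Section~\ref{sec:cash} treats cash injections, and Section~\ref{sec:conc} concludes.

\medskip\noindent\textbf{Notation}. Inequalities and absolute values of vectors and matrices are entrywise. We write $\one$ for the vector of ones, $e_i$ for the $i$th unit vector, and $\rho(\cdot)$ for the spectral radius. The set $\mathbb N$ contains $0$. The vector $\phi(x)$ has entry $1$ where $x_i<0$ and $0$ elsewhere. We call $\sigma(x):=\one-\phi(x)$ the \emph{sign pattern} of $x$.

\section{Problem Formulation}\label{sec:model}
In the model of \cite{SBBC}, the equity values of $n$ organizations obey $V(t+1)=CV(t)+Dp-B\phi(V(t)-\underline V)$. Here $C$ contains the cross-holdings, $Dp$ is the value of the primitive assets, $\underline V$ contains the failure thresholds, and $B=\mathrm{diag}(\beta)$ contains the failure costs $\beta>0$. With $x=V-\underline V$ and $r=(C-I)\underline V+Dp$, this reads
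\begin{equation}\label{eq:model}
x(t+1)=Cx(t)+r-B\phi(x(t)).
\end{equation}
We keep all the assumptions of \cite{SBBC}: $C$ is nonnegative and nonsingular, $C_{ii}=0$, and $\one^\top C<\one^\top$. Any vector $r$ can be realized by taking $Dp$ large and $\underline V=(I-C)^{-1}(Dp-r)$. The thresholds are then positive, and the positivity condition $Dp\ge\beta$ of \cite{SBBC} holds. Hence we identify a network with the triple $(C,r,\beta)$. The system is monotone: $x(0)\le x'(0)$ implies $x(t)\le x'(t)$ for all $t$.

\begin{definition}
For $0<c\le1$, the class $\mathcal F_c$ consists of the networks with rational data and $\one^\top C<c\one^\top$. A network is \emph{convergent} if every trajectory has a limit.
\end{definition}

\begin{definition}
A state \emph{recovers} if its trajectory satisfies $x(t)\ge0$ for all large $t$. The set of such states is $\mathcal R$. The \emph{minimal cash injection} at $x$ is
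\[
\mu(x):=\inf\{\one^\top v:\ v\ge0,\ x+v\in\mathcal R\}.
\]
\end{definition}

Let $\bar x^{[0]}=(I-C)^{-1}r$. When $\bar x^{[0]}>0$, the set $\mathcal R$ is the full region of attraction of this healthy equilibrium. The injection computed in \cite{SBBC} aims at a state that is healthy at once and remains so. The quantity $\mu(x)$ only pays for what the network would not repair by itself.

\section{Preliminary Results}\label{sec:prel}
A trajectory is \emph{asymptotically periodic} if its distance from some periodic sequence tends to zero.

\begin{lemma}\label{lem:signs}
A trajectory converges if and only if its sign pattern is eventually constant. It is asymptotically periodic if and only if its sign pattern is eventually periodic.
\end{lemma}
\pf A Schur stable linear system with an eventually periodic input approaches a sequence with the same period. Conversely, $B\phi(x(t))=Cx(t)+r-x(t+1)$ takes finitely many values, so it is eventually periodic if it is asymptotically periodic. Period $1$ gives the first claim. \epf

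The next observation explains where the constant $1/2$ comes from.

\begin{lemma}\label{lem:half}
If $\rho(C)<1/2$, the network is convergent. In particular, this holds in $\mathcal F_c$ for $c\le1/2$.
\end{lemma}
\pf Trajectories are bounded. Let $w_i=\limsup x_i(t)-\liminf x_i(t)$. The corresponding oscillation of $f_i(t):=(Cx(t)+r)_i$ is at most $(Cw)_i$. If the sign of $x_i$ is eventually constant, then $w_i\le(Cw)_i$. Otherwise $i$ fails infinitely often, which requires $f_i<0$, and returns to health infinitely often, which requires $f_i\ge\beta_i$. Then $\beta_i\le(Cw)_i$ and $w_i\le(Cw)_i+\beta_i\le2(Cw)_i$. Thus $0\le w\le2Cw$, and $w=0$. \epf

A \emph{counter machine} $\mathcal T$ has $d$ counters and finitely many instructions, some of which are halting. A configuration $\kappa=(q,N)$ consists of an instruction and a vector $N\in\mathbb N^d$. A step depends only on $q$ and on which counters are zero. It selects the next instruction and adds $\Delta\in\{-1,0,1\}^d$ to $N$, with $\Delta_i\ge0$ if $N_i=0$.

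\begin{lemma}\label{lem:cm}
The following problems are undecidable:
\begin{enumerate}
\item for a suitable fixed machine, whether it halts from a given configuration;
\item whether a given machine halts from every configuration;
\item whether a given machine has an infinite run, from any configuration, with bounded counters.
\end{enumerate}
\end{lemma}
\pf Point 1 is in \cite{Minsky} and point 2 is in \cite{BBKPT}. For point 3, take a machine $\mathcal T_0$ with initial instruction $q_0$. Let $\mathcal T$ imitate $\mathcal T_0$ while incrementing an extra counter at every step. When $\mathcal T_0$ halts, $\mathcal T$ empties all counters and restarts at $q_0$. An infinite run with bounded counters must restart infinitely often. Hence one exists if and only if $\mathcal T_0$ halts from $(q_0,0)$, which is undecidable \cite{Minsky}. \epf

\section{Simulation of Counter Machines}\label{sec:sim}
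The following theorem is the main result of the paper.

\begin{theorem}\label{th:sim}
Let $c\in(1/2,1)$ be rational. From a counter machine $\mathcal T$ one can compute a network in $\mathcal F_c$, with $C_{ij}>0$ for all $i\ne j$ and $\bar x^{[0]}>0$. From a configuration $\kappa$ one can further compute a rational state $x_\kappa$ and a rational $\varepsilon_\kappa>0$. With $U_\kappa=\{x:\|x-x_\kappa\|_1<\varepsilon_\kappa\}$, the following hold.
\begin{enumerate}
\item If $\mathcal T$ halts from $\kappa$, every state in $U_\kappa$ recovers.
\item If $\mathcal T$ does not halt from $\kappa$, no trajectory from $U_\kappa$ converges. If the counters are unbounded along this run, none is asymptotically periodic.
\item The network is convergent if and only if $\mathcal T$ halts from every configuration.
\item The network has a nonconstant periodic solution if and only if $\mathcal T$ has an infinite run with bounded counters.
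\end{enumerate}
\end{theorem}

\medskip
A contraction cannot magnify stored digits in order to read them. It can, however, compare two quantities that decay at rates $\gamma$ and $\gamma^2$, and the time at which they cross reveals how old they are. We first store the counters as ages in a binary circuit. We then realize the circuit with holdings of both signs, and finally remove the negative holdings. Whenever a constant is chosen small or large enough, a suitable rational value can be computed from the estimates given.

\subsection{Counters as Ages}
The circuit has a finite set $J$ of signals $y_j(k)\in\{0,1\}$. A signal \emph{pulses} when it equals $1$. Its \emph{age} $\alpha_j(k)$ is the least $l\ge0$ with $y_j(k-l)=1$. The signals are \emph{marks} $\su_0,\dots,\su_d$, a \emph{mirror} $\sm$, \emph{detectors} $\sg_0,\dots,\sg_d$, a clock that changes value at every step, and the cells of a controller. The detectors obey
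\begin{equation}\label{eq:det}
y_{\sg_i}(k+1)=1\iff\alpha_{\su_i}(k)<2\alpha_\sm(k).
\end{equation}
Suppose that the mirror pulses at time $T$, when mark $i$ has age $\alpha_i$. As long as neither pulses again, detector $i$ is $0$ at times $T+1,\dots,T+\alpha_i+1$ and is $1$ from time $T+\alpha_i+2$ on.

The controller is a finite automaton that reads the detectors and orders pulses of the marks and the mirror. A pulse ordered at time $k$ occurs at time $k+2$. The controller works in \emph{rounds}, each beginning at a mirror pulse. In the round that begins at $T$, it watches the detectors from time $T+2$ on. It orders exactly one pulse of mark $i$, and does so $\tau_i\in\{0,1,2\}$ steps after it first sees detector $i$ at $1$. Together with the last of these orders, it orders the next mirror pulse. The round therefore lasts $4+\max_j(\alpha_j+\tau_j)$ steps, and the ages at the beginning of the next round are
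\begin{equation}\label{eq:round}
\alpha_i'=\max_j(\alpha_j+\tau_j)-(\alpha_i+\tau_i).
\end{equation}

\emph{Reading} and \emph{writing} rounds alternate. In a reading round, all $\tau_i$ are $0$. The detectors equal to $1$ at time $T+2$ are those with $\alpha_i=0$. If detector $0$ is not among them, or if the stored instruction is halting, the controller enters an absorbing state \emph{stop} and orders nothing more. Otherwise it regards $N=(\alpha_1,\dots,\alpha_d)$ as the counters, and looks up the next instruction and the vector $\Delta$. In the writing round that follows, $\tau_i=1-\Delta_i$, where $\Delta_0=0$.

Set $N_0=0$ and $\bar N=\max_iN_i$. By \eqref{eq:round}, the reading round turns the ages $N_i$ into $\bar N-N_i$. In the writing round, $\alpha_i+\tau_i=\bar N+1-(N_i+\Delta_i)$ is largest for $i=0$, so the ages become $N_i+\Delta_i$. The two rounds thus perform one step of $\mathcal T$, in $2\bar N+9$ time steps.

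A controller state other than \emph{stop} records the instruction, $\Delta$, the type of round, a count up to time $T+2$, and the status of each mark. The status is waiting, counting down or done, and at least one mark is not done. As in \cite{Minsky}, we use one cell for each pair (state, detector vector), which is on at time $k+1$ when that pair occurs at time $k$. If exactly one cell is on at time $k$, this is a threshold function of $y(k)$: the cells whose transition leads to the given state, plus the number of detectors that match the given vector, must total at least $d+2$. Each mark, and the mirror, is the disjunction of the cells that order it. Hence every signal other than a detector obeys a \emph{threshold rule}
\begin{equation}\label{eq:thr}
y_j(k+1)=1\iff\ell_j(y(k))\ge0,
\end{equation}
where $\ell_j$ is affine with integer coefficients. Replacing $\ell_j$ by $4\ell_j+2$, we may assume $|\ell_j|\ge2$ on binary vectors. A vector $y$ is \emph{admissible} if exactly one cell is on and this cell does not belong to \emph{stop}.

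For $\kappa=(q,N)$, we define $y^\kappa(k)$ for all $k\in\mathbb Z$. For $k\le0$ all signals are $0$, with three exceptions. Mark $i$ pulses at time $-N_i$. The mirror pulses at time $0$. One cell is on at time $0$, which places the controller at the beginning of a reading round with instruction $q$. For $k\ge1$, the signals are given by \eqref{eq:det} and \eqref{eq:thr}.

\begin{lemma}\label{lem:circ}
\begin{enumerate}
\item The vector $y^\kappa(k)$ is admissible for all $k\ge0$ if and only if $\mathcal T$ does not halt from $\kappa$. Up to and including the first inadmissible time, the marks have age $O(1+\|N\|_\infty+\sqrt k)$. If the run is infinite, $y^\kappa$ is eventually periodic if and only if the counters are bounded, and in that case the ages of the marks are bounded.
\item Let $y$ be any sequence that is admissible and obeys \eqref{eq:thr} for all large $k$. If all detectors are eventually $1$, the mirror pulses infinitely often. If the mirror pulses infinitely often, so does every mark. If in addition \eqref{eq:det} holds for all large $k$, then $\mathcal T$ has an infinite run, whose counters are bounded if $y$ is eventually periodic.
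\end{enumerate}
\end{lemma}
\pf For point 1, the rounds reproduce the run from $\kappa$, and their lengths determine $\bar N$. Since $\bar N$ grows by at most $1$ per machine step, an increase by $h$ takes time at least $\sum_{j<h}(2j+9)\ge h^2$. The age of a mark is at most its age at the beginning of the round plus the length of the round. This gives the bound. If the counters are bounded, a configuration repeats, and so do the rounds.

For point 2, the cells follow a run of the controller that never stops. From any of its states, a round ends if all detectors stay at $1$, and every complete round pulses every mark. If \eqref{eq:det} holds, consider a sufficiently late reading round. The controller does not stop, so $\alpha_0=0$ and the ages define a configuration. The later rounds reproduce its run, which is therefore infinite. If $y$ is eventually periodic, the rounds have bounded length, so the counters are bounded. \epf

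\subsection{A Network with Signed Holdings}
We now build a system
\begin{equation}\label{eq:signed}
\xi(t+1)=A\xi(t)+b+G\sigma(\xi(t)),
\end{equation}
where $A$ has entries of both signs and $G$ is diagonal. Each node is \emph{active} ($G_{ii}=1$), \emph{passive} ($G_{ii}=0$), or a \emph{sentinel} ($G_{ii}=0$). Sentinels are meant to stay negative.

Fix a rational $a$ with $1/2<a<\min\{c,3/5\}$. An integer $L\ge2$ and then a small rational $\gamma>0$ will be chosen below. Put $K=2L+2$ and $\eta=\gamma^3$. Put $\gamma_\sm=\gamma^2$, and $\gamma_j=\gamma$ for all other signals.

Each signal $j$ has active nodes $p_{j,0},\dots,p_{j,L}$ and passive nodes $p'_{j,0}$, $p'_{j,L}$, $\zeta_{j,1},\dots,\zeta_{j,K}$. We abbreviate $z_j=\zeta_{j,0}=p_{j,L}-p'_{j,L}$, and set
\[
f_{\sg_i}=z_{\su_i}-3z_\sm\quad\text{for detectors},\qquad f_j=\ell_j(z)\quad\text{otherwise}.
\]
Omitting the index $j$ on the nodes, the simultaneous updates are
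\begin{equation}\label{eq:nodes}
\begin{aligned}
p_0&\leftarrow-\eta p_0+f_j+\sigma(p_0),\\
p_0'&\leftarrow-\eta p_0'+f_j,\\
p_1&\leftarrow-\eta p_1+\tfrac a{1-a}\big(p_0-p_0'-\tfrac12\big)+\sigma(p_1)-\tfrac12,\\
p_l&\leftarrow-\eta p_l+ap_{l-1}+\sigma(p_l)-\tfrac12,&&1<l<L,\\
p_L&\leftarrow-\gamma_j(p_L+2p_L')+ap_{L-1}+\sigma(p_L)-\tfrac12,\\
p_L'&\leftarrow-\gamma_j(2p_L+p_L')+ap_{L-1}-\tfrac12,\\
\zeta_l&\leftarrow-\eta\zeta_l+\zeta_{l-1},&&1\le l\le K.
\end{aligned}
\end{equation}
The node $p_0$ evaluates the rule of the signal. The chain $p_1,\dots,p_L$ carries the result with gain $a$ per step. The primed nodes cancel the linear input, so that a difference such as $z_j$ responds only to a sign.

A \emph{window} is a sequence $\omega=(\omega_0,\dots,\omega_K)$ in $\{0,1\}^J$. It is \emph{allowed} if $\omega_0$ is admissible and $\omega_l\ne\omega_{l-1}$ for exactly one $l$. We add a sentinel $w_\omega$ for each window that is not allowed, and a sentinel $w_i$ for each mark:
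\begin{equation}\label{eq:sent}
\begin{aligned}
w_\omega&\leftarrow-\eta w_\omega+\tfrac12-\sum_{j\in J}\sum_{l=0}^K(2\omega_{l,j}-1)(\omega_{l,j}-\zeta_{j,l}),\\
w_i&\leftarrow-\eta w_i-z_{\su_i}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:A}
For $L$ large and $\gamma$ small, $A$ is nonsingular, has negative diagonal, and satisfies $\rho(|A|)<c$.
\end{lemma}
\pf The diagonal entries are $-\eta$ and $-\gamma_j$. Order the coordinates as follows: the $z_j$; the $p_{j,0}$ and $p'_{j,0}$; the $p_{j,l}$ for $l=1,\dots,L-1$; the sums $p_{j,L}+p'_{j,L}$; the $\zeta_{j,l}$; the sentinels. In these coordinates $A$ is triangular, with diagonal entries $\gamma_j$, $-\eta$ and $-3\gamma_j$. So it is nonsingular.

For $\gamma=0$, the nodes $\zeta_{j,l}$ with $l\ge1$ and the sentinels lie on no cycle. The other nodes form $L+1$ layers, each reading only the previous one, cyclically. The row sums of $|A|$ are at most a constant $H$, independent of $L$, in layer $0$. They are at most $3$ in layer $1$, and equal $a$ in the other layers. Hence $\rho(|A|)^{L+1}\le3Ha^{L-1}<c^{L+1}$ for large $L$. Continuity gives the claim for small $\gamma$. \epf

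Fix such an $L$. It is convenient to consider \emph{driven solutions}, in which each term $\sigma(p_{j,l}(t))$ in \eqref{eq:nodes} is replaced by an arbitrary bit $s_{j,l}(t)$. Trajectories are a special case. Every driven solution satisfies $\limsup|\xi(t)|\le(I-|A|)^{-1}(|b|+\one)$, and this bound is uniform for small $\gamma$. If the bits are given for all $t\in\mathbb Z$, there is a unique solution bounded on $\mathbb Z$, and it obeys the bound at all times. The estimates below hold at all times for that solution, and at all large times for any other. The constants in $O(\gamma)$ depend only on the circuit, $a$ and $L$.

Define the output bits $\chi_j(t)=s_{j,L}(t-1)$, and let $\hat\alpha_j(t)$ be the age of $\chi_j$. Subtracting the updates of $p_L$ and $p'_L$ gives the exact identity
\begin{equation}\label{eq:z}
z_j(t)=\gamma_jz_j(t-1)+\chi_j(t).
\end{equation}
Consequently,
\begin{equation}\label{eq:est}
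\zeta_{j,l}(t)=\chi_j(t-l)+O(\gamma),\qquad z_j(t)=\gamma_j^{\hat\alpha_j(t)}(1+O(\gamma)).
\end{equation}
The second estimate requires that $\chi_j$ has pulsed at a time when the bound on $\xi$ was already valid. We also get
\begin{equation}\label{eq:ham}
w_\omega(t+1)=\tfrac12-\mathrm{dist}\big(\omega,(\chi(t),\dots,\chi(t-K))\big)+O(\gamma),
\end{equation}
where dist counts the bits that differ.

The next lemma shows that a chain is an exact delay line. It is here that $a>1/2$ is needed.

\begin{lemma}\label{lem:chain}
Fix a signal and omit its index. Suppose that the changes of $s_0$ are at least $K$ steps apart.
\begin{enumerate}
\item If $s_l(t)=s_0(t-2l)$ for all $l$ and $t$, then $\sigma(p_l(t))=s_l(t)$ and $|p_l(t)|\ge a-\frac12$ for $l\ge1$.
\item On a trajectory, $s_l(t)=s_0(t-2l)$ for all $l$ and all large $t$. Here the hypothesis on $s_0$ is needed only for large $t$.
\end{enumerate}
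\end{lemma}
\pf Let $\psi_l=s_l-\frac12$. Since $p_0(t)-p_0'(t)=s_0(t-1)+O(\gamma)$, unrolling \eqref{eq:nodes} gives
\begin{equation}\label{eq:unroll}
(1-a)p_l(t)=\sum_{h=0}^{l-1}(1-a)a^h\psi_{l-h}(t-1-h)+a^l\psi_0(t-1-l)+O(\gamma).
\end{equation}
The weights sum to $1$. Under the hypothesis of point 1, the right side averages the samples $\psi_0(t-2l-1+h)$, $h=0,\dots,l$. These samples contain at most one change. Those that disagree with the sample $h=1$ are therefore either the sample $h=0$, of weight $1-a$, or some samples with $h\ge2$, of total weight at most $a^2<1-a$. So the average has the sign of $\psi_0(t-2l)$ and modulus at least $a-\frac12$. Dividing by $1-a<\frac12$ proves point 1 for small $\gamma$.

For point 2, we use induction on $l$. For large $t$, the terms with $h\ge1$ in \eqref{eq:unroll} are then samples of $\psi_0$ on $[t-2l,t-l-1]$. There are arbitrarily large $t$ for which $\psi_0$ is constant on this interval. These terms have total weight $a>1-a$, so at such a time $s_l(t)=s_0(t-2l)$, whatever $s_l(t-1)$ is. The computation of point 1 propagates this equality to all later times. \epf

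\begin{lemma}\label{lem:det}
Let $\chi_\sm(t_0)=1$, and suppose that \eqref{eq:est} holds for $\sm$ and $\su_i$ from time $t_0$ on. Write $p=p_{\sg_i,0}$. Let $t\ge t_0$, and suppose that $s_{\sg_i,0}=\sigma(p)$ at times $t_0+1,\dots,t$. Then
\[
p(t+1)\ge0\iff\hat\alpha_{\su_i}(t)<2\hat\alpha_\sm(t),\qquad|p(t+1)|\ge\tfrac12\gamma^{\hat\alpha_{\su_i}(t)}.
\]
\end{lemma}
\pf Let $\nu(t)=\gamma^{\min\{\hat\alpha_{\su_i}(t),\,2\hat\alpha_\sm(t)\}}$, so that $\nu(t)\ge\gamma^2\nu(t-1)$. By \eqref{eq:est}, the ratio $f_{\sg_i}(t)/\nu(t)$ is $1+O(\gamma)$ if $\hat\alpha_{\su_i}(t)<2\hat\alpha_\sm(t)$. Otherwise it lies within $O(\gamma)$ of $[-3,-2]$. We prove by induction that $p(t+1)$ has the stated sign, that $|p(t+1)|\ge\nu(t)/2$, and that $|p(t+1)|\le4\nu(t)$ if $p(t+1)<0$.

If $\chi_\sm(t)=1$, then $\nu(t)=1$ and the age inequality is false. For either value of $s_{\sg_i,0}(t)$, the value $p(t+1)$ lies within $O(\gamma)$ of $[-3,-1]$. This covers $t=t_0$.

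If $\chi_\sm(t)=0$ and $p(t)\ge0$, the age inequality held at $t-1$. Its right side has grown by $2$ and its left side by at most $1$, so it still holds. Moreover, $p(t+1)\ge1-O(\gamma)$.

If $\chi_\sm(t)=0$ and $p(t)<0$, then $\eta|p(t)|\le4\gamma^3\nu(t-1)\le4\gamma\nu(t)$. Thus $p(t+1)=f_{\sg_i}(t)+O(\gamma)\nu(t)$, and the claims follow. \epf

One step of the circuit will take $K$ steps of \eqref{eq:signed}. If $\chi(t)=y(k)$ with $k=\lfloor t/K\rfloor$, then
\begin{equation}\label{eq:block}
\hat\alpha_{\su_i}(t)<2\hat\alpha_\sm(t)\iff\alpha_{\su_i}(k)<2\alpha_\sm(k).
\end{equation}
This is clear if one of the two ages is zero. Otherwise write $t=kK+h$ with $0\le h<K$. Each of the two ages satisfies $\hat\alpha=(\alpha-1)K+h+1$. Hence $2\hat\alpha_\sm-\hat\alpha_{\su_i}=(2\alpha_\sm-\alpha_{\su_i}-1)K+h+1$, which is positive exactly when $2\alpha_\sm-\alpha_{\su_i}\ge1$.

We now fix $\gamma$ small enough for the estimates above and for those in the next proof.

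\begin{lemma}\label{lem:signed}
\begin{enumerate}
\item For each $\kappa$, system \eqref{eq:signed} has a computable rational trajectory $\xi_\kappa(t)$, $t\ge1$, bounded uniformly in $\kappa$, with $s_{j,l}(t)=y_j^\kappa(\lfloor(t+K-1-2l)/K\rfloor)$. Let $t_\kappa\le\infty$ be the first time at which a sentinel is nonnegative. Then $t_\kappa$ is finite if and only if $\mathcal T$ halts from $\kappa$. For $t\le t_\kappa$, all active nodes and sentinels have modulus at least $\varepsilon'_\kappa c^t$, with $\varepsilon'_\kappa>0$ computable. If the run is infinite with bounded counters, these moduli are bounded away from zero.
\item Suppose that on some trajectory all sentinels are eventually negative. Then $\mathcal T$ has an infinite run. If the sign pattern of the trajectory is eventually periodic, there is such a run with bounded counters.
\end{enumerate}
\end{lemma}
\pf \textit{Point 1}. Prescribe the stated bits for all $t\in\mathbb Z$, and take the bounded driven solution. The bits vanish in the distant past, so this solution is rational and computable. With $k=\lfloor t/K\rfloor$, we have $\chi(t)=y^\kappa(k)$ and $s_{j,0}(t+1)=y_j^\kappa(k+1)$.

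We check that the bits agree with the signs for $t\ge1$. For the chains, this is Lemma~\ref{lem:chain}. For a threshold rule and $t\ge0$,
\begin{equation}\label{eq:gate}
p_{j,0}(t+1)=\ell_j(\chi(t))+s_{j,0}(t)+O(\gamma).
\end{equation}
Since $|\ell_j|\ge2$, this has the sign of $\ell_j(\chi(t))$ and modulus at least $1/2$. For the detectors, apply Lemma~\ref{lem:det} with $t_0=0$ and \eqref{eq:block}, by induction on $t$. Hence the solution is a trajectory from time $1$ on.

We have $y^\kappa(k)\ne y^\kappa(k-1)$ for $k\ge1$ because of the clock, and for $k=0$ because of the mirror. So for $t\ge0$, the window ending at $t$ contains exactly one change. By \eqref{eq:ham}, some $w_\omega(t+1)$ is nonnegative if and only if $y^\kappa(k)$ is inadmissible, and $|w_\omega(t+1)|\ge1/4$ always. By \eqref{eq:z}, $0\le z_{\su_i}(t-h)\le\gamma^{-h}z_{\su_i}(t)$ for $h\ge0$. Therefore
\[
w_i(t+1)=-\sum_{h\ge0}(-\eta)^hz_{\su_i}(t-h)=-\gamma^{\hat\alpha_{\su_i}(t)}(1+O(\gamma))<0.
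\]
The claim on $t_\kappa$ now follows from Lemma~\ref{lem:circ}.

At time $t+1$, all the moduli in question are at least $(a-\frac12)\min_i\gamma^{\hat\alpha_{\su_i}(t)}$. For $t<t_\kappa$, Lemma~\ref{lem:circ} bounds the exponent by $O(K(1+\|N\|_\infty+\sqrt t))$. This grows sublinearly in $t$, which yields $\varepsilon'_\kappa$. If the counters are bounded, so is the exponent.

\textit{Point 2}. All statements refer to large times. By \eqref{eq:ham}, every window of $\chi$ is allowed. So $\chi$ changes exactly once every $K$ steps. After a shift of time, $\chi(t)=y(\lfloor t/K\rfloor)$ with $y$ admissible.

For a threshold rule, \eqref{eq:gate} shows that $s_{j,0}(t+1)$ is the value that \eqref{eq:thr} assigns to $y(\lfloor t/K\rfloor)$. Its changes are thus at least $K$ apart. Lemma~\ref{lem:chain} gives $\chi_j(t+K)=s_{j,0}(t+1)$, so $y$ obeys \eqref{eq:thr}.

Suppose that the mirror pulses only finitely often. By \eqref{eq:z}, $z_\sm(t)$ is a constant times $\gamma^{2t}$. By \eqref{eq:sent}, $z_{\su_i}(t)=-w_i(t+1)-\eta w_i(t)>0$. By \eqref{eq:z} again, $z_{\su_i}(t)$ is at least a positive constant times $\gamma^t$. Thus $f_{\sg_i}(t)>0$ eventually. The first line of \eqref{eq:nodes} then gives $p_{\sg_i,0}(t+1)>0$, for either sign of $p_{\sg_i,0}(t)$. By Lemma~\ref{lem:chain}, all detectors are eventually $1$. This contradicts Lemma~\ref{lem:circ}.

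Hence the mirror and all marks pulse infinitely often. By Lemma~\ref{lem:det} and \eqref{eq:block}, $s_{\sg_i,0}(t+1)$ is the value prescribed by \eqref{eq:det} at $k=\lfloor t/K\rfloor$. By Lemma~\ref{lem:chain}, $y$ obeys \eqref{eq:det}. Point 2 of Lemma~\ref{lem:circ} completes the argument. \epf

\subsection{The Financial Network}
We represent each node by two organizations with opposite values. The organizations that represent sentinels get very large failure costs, so that any departure from the simulation drives the whole network into a single orthant.

\medskip
\textit{Proof of Theorem~\ref{th:sim}}. \textit{Step 1: passive nodes}. Let $R$ exceed by $2$ the largest entry of $(I-|A|)^{-1}(|b|+\one)$. Shift each passive coordinate up by $R$, and add the term $\sigma(\xi_i)-1$ of the shifted coordinate to its own update. The added terms lie in $[-1,0]$, so on every trajectory the shifted coordinates are eventually at least $1$. On $\xi_\kappa$ this holds at all times. The added terms then vanish. Thus Lemma~\ref{lem:signed} remains valid, with the former passive nodes having constant sign. Every node is now active or a sentinel.

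\textit{Step 2: doubling}. For each node $i$, add a new sentinel $i^*$ with the update $\xi_{i^*}\leftarrow-\frac12\xi_{i^*}-\frac32\delta$, where $\delta>0$. On $\xi_\kappa$, give it its equilibrium value $-\delta$. We keep the names $A$ and $b$ for the enlarged data. For $\epsilon>0$, define
\[
S=|A|+\sum_ie_{i^*}e_i^\top+\epsilon(\one\one^\top-I),\qquad C=\frac12\begin{bmatrix}S+A&S-A\\S-A&S+A\end{bmatrix}.
\]
Since $A$ has negative diagonal, $C$ has zero diagonal and positive entries elsewhere. It is similar to $\mathrm{diag}(S,A)$. For $\epsilon=0$, block triangularity gives $\rho(S)<c$. Also, $\det S$ is a polynomial in $\epsilon$ with leading coefficient $\det(\one\one^\top-I)\ne0$. So for all small $\epsilon>0$, the matrix $C$ is nonsingular and $\rho(C)<c$.

Write $x=(x^+,x^-)$, and take $\beta=(\beta^+,\beta^-)$ and $r=(b+\beta^+,-b)$. We set $\beta_i^\pm=1$ on active nodes and $\beta_i^\pm=M^\pm\ge1$ on sentinels. With $B^\pm=\mathrm{diag}(\beta^\pm)$, $\xi=(x^+-x^-)/2$ and $h=(x^++x^-)/2$, system \eqref{eq:model} becomes
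\begin{align}
\xi(t+1)&=A\xi(t)+b+\tfrac12\big(B^+\sigma(x^+(t))+B^-\phi(x^-(t))\big),\label{eq:xi}\\
h(t+1)&=Sh(t)+\tfrac12\big(B^+\sigma(x^+(t))-B^-\phi(x^-(t))\big).\label{eq:h}
\end{align}
No coordinate of $\xi_\kappa(t)$ vanishes for $t\le t_\kappa$. Hence $(\xi_\kappa(t),-\xi_\kappa(t))$, $1\le t\le t_\kappa$, is a trajectory of the network. We call it the \emph{reference trajectory}.

\textit{Step 3: all trajectories}. A sentinel $i$ is \emph{raised} if $x_i^+\ge0$ and \emph{lowered} if $x_i^-<0$. We distinguish three cases, and choose in turn $(\delta,\epsilon)$, $M^-$ and $M^+$.

(a) \emph{Eventually no sentinel is raised or lowered.} Then each sentinel has $\xi_i<0$ and $|h_i|\le|\xi_i|$, and the last terms of \eqref{eq:xi} and \eqref{eq:h} vanish in its row. The last term $g(t)$ of \eqref{eq:h} thus has entries in $\{0,\pm\frac12\}$. So $\limsup\|h\|_\infty$ is bounded independently of $\delta$, $M^\pm$ and small $\epsilon$.

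Since $\xi_{i^*}\to-\delta$, we have $\limsup|h_{i^*}|\le\delta$. Row $i^*$ of \eqref{eq:h} reads
\[
h_{i^*}(t+1)=\tfrac12h_{i^*}(t)+h_i(t)+O(\epsilon).
\]
Therefore $\limsup\|h\|_\infty=O(\delta+\epsilon)$, and the same bound holds for $g(t)=h(t+1)-Sh(t)$. Fix $\delta$ and $\epsilon$ so small that this forces $g(t)=0$ for large $t$. On active nodes we then have $\sigma(x_i^+)=\phi(x_i^-)$, and the common value is $\sigma(\xi_i)$. By \eqref{eq:xi}, $\xi$ is eventually a trajectory of \eqref{eq:signed} with all sentinels negative.

(b) \emph{Eventually no sentinel is raised, but one is lowered at arbitrarily large times.} For large $t$ we have $x(t+1)\le Cx(t)+(\|b\|_\infty+1)\one$. So eventually $x(t)\le\lambda':=(\|b\|_\infty+2)(I-C)^{-1}\one$, a vector independent of $M^\pm$. Let sentinel $i$ be lowered at such a time $t$, and let $e$ be the unit vector of the coordinate $x_i^-$. Then $x(t+1)\le\lambda'-M^-e$. For large $M^-$ the sentinel stays lowered forever, and
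\[
x(t')\le\lambda'-M^-(I+C)e<0\qquad\text{for all }t'\ge t+2,
\]
because $(I+C)e>0$. Fix $M^-$ accordingly, for all sentinels. The trajectory converges by Lemma~\ref{lem:signs}.

(c) \emph{Some sentinel is raised at arbitrarily large times.} Let $\lambda=\theta(I-C)^{-1}\one$ with $\theta>\|b\|_\infty+M^-$. The set $\Lambda=\{x\ge-\lambda\}$ is invariant and every trajectory enters it, whatever $M^+$ is. Take $\theta$ so large that $\Lambda$ contains the unit neighborhoods of all the states $(\xi_\kappa(1),-\xi_\kappa(1))$. Suppose that $x(t)\in\Lambda$ and that sentinel $i$ is raised at time $t$. Let $e$ be the unit vector of $x_i^+$. Then $x(t+1)\ge-\lambda+M^+e$. For large $M^+$ the sentinel stays raised forever, and
\begin{equation}\label{eq:rescue}
x(t')\ge-\lambda+M^+(I+C)e>0\qquad\text{for all }t'\ge t+2.
\end{equation}
Fix $M^+$ accordingly. The trajectory recovers and converges to $\bar x^{[0]}$. Applying \eqref{eq:rescue} to any nonnegative initial state shows that $\bar x^{[0]}>0$.

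\textit{Step 4: normalization}. Let $W$ be the diagonal matrix whose diagonal is the positive vector $\one^\top(cI-C)^{-1}$. Then $\one^\top WC<c\one^\top W$. The change of variables $x\mapsto Wx$ preserves signs and gives the network $(WCW^{-1},Wr,W\beta)\in\mathcal F_c$. We use these variables from now on.

Let $x_\kappa$ be the first state of the reference trajectory. As long as two trajectories have the same sign pattern, their $\ell_1$ distance shrinks by at least the factor $c$ at each step. By the margin $\varepsilon'_\kappa c^t$ in Lemma~\ref{lem:signed}, we can compute $\varepsilon_\kappa$ such that $U_\kappa\subset W\Lambda$ and every trajectory from $U_\kappa$ has the reference sign pattern up to and including time $t_\kappa$.

\textit{Step 5: the four claims}. If $\mathcal T$ halts from $\kappa$, a sentinel is raised at time $t_\kappa$, and \eqref{eq:rescue} proves point 1. Otherwise, trajectories from $U_\kappa$ keep the reference sign pattern forever. This pattern is not eventually constant, because of the clock. By Lemma~\ref{lem:circ}, it is not eventually periodic if the counters are unbounded. Lemma~\ref{lem:signs} gives point 2.

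A trajectory that does not converge falls under case (a). By Lemma~\ref{lem:signed}, $\mathcal T$ then has an infinite run, and one with bounded counters if the trajectory is periodic. Together with point 2, this proves point 3 and one direction of point 4.

Finally, let the run from $\kappa$ be infinite with bounded counters. The reference trajectory has an eventually periodic sign pattern, so it approaches a periodic solution of the linear system driven by that pattern. Its coordinates are bounded away from zero, so the limit has the same signs and solves \eqref{eq:model}. It is nonconstant because of the clock. \epf

\section{Region of Attraction and Periodic Solutions}\label{sec:per}
The classes $\mathcal F_c$ increase with $c$, so Theorem~\ref{th:sim} applies to every $c\in(1/2,1]$.

\begin{theorem}\label{th:region}
For every $c>1/2$, there is a fixed network in $\mathcal F_c$ with $\bar x^{[0]}>0$ for which no algorithm decides whether a given rational state lies in $\mathcal R$. This remains true if the algorithm is also given a rational radius such that the ball around the state lies entirely inside or entirely outside $\mathcal R$. The time that a recovering rational state needs to become healthy for good has no computable upper bound.
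\end{theorem}
\pf Apply Theorem~\ref{th:sim} to the machine in point 1 of Lemma~\ref{lem:cm}. The ball $U_\kappa$ lies in $\mathcal R$ if the machine halts from $\kappa$, and is disjoint from $\mathcal R$ otherwise. In the latter case the trajectory from $x_\kappa$ is never nonnegative, since no sentinel is ever raised. A computable bound on the recovery time would therefore decide halting by finite simulation. \epf

\begin{theorem}\label{th:per}
Let $c>1/2$.
\begin{enumerate}
\item It is undecidable whether a given network in $\mathcal F_c$ is convergent.
\item It is undecidable whether a given network in $\mathcal F_c$ has a nonconstant periodic solution.
\item Some network in $\mathcal F_c$ has no nonconstant periodic solution, and has a nonempty open set of states whose trajectories are not asymptotically periodic.
\end{enumerate}
\end{theorem}
\pf Points 1 and 2 follow from Theorem~\ref{th:sim} and Lemma~\ref{lem:cm}. For point 3, apply Theorem~\ref{th:sim} to the machine with one counter and a single instruction that increments it. \epf

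\textit{Remark}. It is asserted in \cite[Section V]{SBBC} that a network without limit cycles is convergent. Point 3 shows that this is false in general. The trajectories in point 3 never meet a threshold, but they come arbitrarily close to one. So the positive distance assumed in the convergence theorem of \cite{SBBC} cannot be dropped, even for rational data and almost every initial state.

\textit{Remark}. Our networks have $C^2>0$, so the second iterate of \eqref{eq:model} is strongly monotone. For smooth strongly monotone maps, a generic bounded orbit converges to a cycle \cite{PT}. By point 3, this conclusion fails for \eqref{eq:model}, although the map is affine and contracting on each orthant.

\section{Minimal Cash Injection}\label{sec:cash}
We say that $\mu$ is \emph{computable} on a class of networks if an algorithm does the following. Given a network in the class, a rational state $x$ and a rational $\epsilon>0$, it returns a number within $\epsilon$ of $\mu(x)$, or correctly reports that $\mu(x)=\infty$.

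\begin{theorem}\label{th:cash}
The minimal cash injection is computable on $\mathcal F_c$ if and only if $c\le1/2$. More precisely, it is computable on the class of all convergent rational networks, while for every $c>1/2$ it is not computable even on one fixed network in $\mathcal F_c$.
\end{theorem}
\pf For the network of Theorem~\ref{th:region}, $\mu(x_\kappa)=0$ if the machine halts from $\kappa$, and $\varepsilon_\kappa\le\mu(x_\kappa)<\infty$ otherwise. An approximation within $\varepsilon_\kappa/3$ would decide halting. By Lemma~\ref{lem:half}, it remains to give an algorithm for convergent networks.

We first show how to find, for a rational state $x'$ and a rational $\epsilon>0$, a rational $\theta\in[0,\epsilon]$ for which we can decide whether $x'+\theta\one\in\mathcal R$. Call a rational linear recurrence sequence \emph{dominated} if it has the form $\pi(k)\varrho^k+O(\varrho_1^k)$, with $\pi$ a nonzero polynomial and $0<\varrho_1<\varrho$. Its closed form can be computed with algebraic numbers. From this one can decide whether it is dominated and, if so, find an index beyond which its sign is constant. One can then check the signs of all its terms.

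Let $P=n!$. For a rational $\theta\in[0,\epsilon]$ and an integer $T$, perform the following test. Compute $x(T)$ from $x(0)=x'+\theta\one$. Continue it by the affine map of its orthant, which gives $\tilde x(T+t)=\bar x+C^t(x(T)-\bar x)$ with $\bar x=(I-C)^{-1}(r-B\phi(x(T)))$. Check that each sequence $k\mapsto\tilde x_i(T+j+Pk)$, for $1\le i\le n$ and $0\le j<P$, is dominated and stays on the same side of the threshold as $x_i(T)$. If the test succeeds, $\tilde x$ is the true trajectory, and $x(0)$ recovers if and only if $x(T)\ge0$. We try all pairs $(\theta,T)$ in turn.

We claim that some test succeeds. By Lemma~\ref{lem:signs}, every sequence of sign patterns is eventually constant, so there are only countably many. Hence two values $\theta_1<\theta_2$ in $[0,\epsilon]$ produce the same sequence. By monotonicity, so do all values between them. Take a rational $\theta\in(\theta_1,\theta_2)$. Changing $\theta$ within this interval moves $x(t)$ by a multiple of $C^t\one$ without changing its signs. So for some $\epsilon'>0$,
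\begin{equation}\label{eq:margin}
|x_i(t)|\ge\epsilon'(C^t\one)_i\qquad\text{for all }i\text{ and }t.
\end{equation}
Let the sign pattern be constant from time $T$ on. If $\bar x_i\ne0$, the sequences with index $i$ are dominated, with $\varrho=1$.

Suppose that $\bar x_i=0$. Let $Q$ be the principal submatrix of $C^P$ on the indices accessible from $i$ in the graph of $C^P$, and let $\varrho=\rho(Q)$. Since $C$ is nonnegative and nonsingular, $\varrho>0$ and $C^{T+j}\one>0$. The irreducible diagonal blocks of $C^P$ are primitive, because $P$ is a multiple of the period of each block of $C$. By the Perron--Frobenius theorem, $\varrho$ is the only eigenvalue of $Q$ of modulus $\varrho$, and $(Q^k\one)_i$ is at least a positive constant times $\varrho^k$. Therefore $x_i(T+j+Pk)=\pi(k)\varrho^k+O(\varrho_1^k)$ with $\varrho_1<\varrho$, and \eqref{eq:margin} shows that $\pi\ne0$. This proves the claim.

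We now approximate $\mu(x)$. If $\bar x^{[0]}\not\ge0$, no state recovers and $\mu(x)=\infty$. Otherwise every state above $\bar x^{[0]}$ recovers, so $\mu(x)\le\mu_0:=\sum_i\max\{\bar x_i^{[0]}-x_i,0\}$. For each $v\in\epsilon\mathbb N^n$ with $\one^\top v\le\mu_0+n\epsilon$, apply the procedure above to $x'=x+v$, and call its output $\theta_v$. Return the least value of $\one^\top(v+\theta_v\one)$ among those $v$ for which $x+v+\theta_v\one$ recovers.

This value is at least $\mu(x)$. Conversely, take any successful injection of cost at most $\mu_0$ and round it up to a grid point $v$. By monotonicity, $x+v+\theta_v\one$ recovers, at an extra cost of at most $2n\epsilon$. So the returned value is at most $\mu(x)+2n\epsilon$. Running the algorithm with $\epsilon/(2n)$ gives accuracy $\epsilon$. \epf

\section{Conclusions}\label{sec:conc}
For rational financial networks with cross-holdings and failure costs, integration $1/2$ is the exact limit up to which the minimal cash injection can be computed to any accuracy. Up to this level every trajectory converges. Above it the model simulates every counter machine, and convergence, periodic solutions and recovery are undecidable. Any algorithmic test for these properties must therefore be conservative or use further structure.

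These are worst-case results. Our networks are large, and the detectors rely on exact cancellations in the data, although the initial state may be perturbed. We make no claim about typical data, for which the results of \cite{GP} indicate asymptotically periodic behavior. It remains open how few organizations suffice for undecidability, and whether exact membership in $\mathcal R$ is decidable when $c\le1/2$.

\end{document}
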